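# Averaging Thresholds: A 2.26-Competitive Randomized Algorithm for Online Maximum Coverage with Unit or Small Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Online Budgeted Maximum Coverage (OBMC), sets with costs arrive one at a time. An algorithm holds a collection that respects a budget, may discard sets permanently, and tries to maximize the weight that it covers. For unit costs, the best known competitive ratio has been $3.146$ since 2017. For varying costs, Rawitz and Rosén obtained a ratio that tends to $4$ as the costs become small relative to the budget, and a randomized ratio of $8$ in general.

We give a randomized algorithm for unit costs whose ratio against an oblivious adversary is at most
$$\frac{1}{1-(2-\sqrt3)\,e^{\sqrt3-1}}=2.2581\ldots$$
for every budget. For varying costs we obtain the same ratio in the limit where every set has a vanishing share of the budget, or every set has a vanishing share of the optimal weight. No randomized algorithm has a constant ratio below $2$ for unit costs or for small costs, so there our ratio is within $13\%$ of the best possible. The algorithms never guess the optimum. They run all acceptance thresholds at once and hold a weighted sum of the resulting fractional solutions. With no restriction on costs or weights, we give a randomized $4.91$-competitive algorithm that works for every normalized monotone submodular objective.

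**Keywords:** maximum coverage, budgeted coverage, online algorithms, preemption, randomized algorithms

## 1 Introduction

An instance of Budgeted Maximum Coverage consists of weighted elements, subsets with costs, and a budget. One looks for an affordable collection of subsets whose union is as heavy as possible. When all costs are equal, the budget allows some number $k$ of sets, and the problem is called Maximum Coverage. The best polynomial-time approximation ratio for both problems is $\frac{e}{e-1}$, unless P = NP [10, 16].

In the online problem, OBMC, the sets are revealed one after another. The algorithm must stay within the budget at all times. It may make room by dropping sets, but it can never recover a set that it has rejected or dropped. Saha and Getoor [18] gave a $4$-competitive algorithm for unit costs, and Chan, Huang, Jiang, Kang and Tang [6] lowered the ratio to $3.146\ldots$. Rawitz and Rosén [17] introduced varying costs. They gave a deterministic $\frac{4}{1-r}$-competitive algorithm, where $r$ is the largest fraction of the budget taken by one set, and a randomized $8$-competitive algorithm.

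The natural benchmark is $2$. Suppose that the optimal weight OPT is known and the costs are small. Then ratio $2$ is approached by accepting, while the budget lasts, each set whose marginal weight per unit of budget is at least $\mathrm{OPT}/2$. A streaming algorithm can try many guesses of OPT in parallel and return the best outcome. An online algorithm has room for only one solution. The known algorithms therefore raise a single threshold over time, and their analyses pay for everything that they drop. We show that most of this loss can be avoided.

### 1.1 Our Contributions

Throughout the paper,
$$\gamma\triangleq 1-(2-\sqrt3)\,e^{\sqrt3-1}=0.4428\ldots,\qquad 1/\gamma=2.2581\ldots,$$
and $\Delta$ is the largest weight of a single set. All results concern randomized algorithms against an oblivious adversary.

For unit costs and every $k$, we give a $1/\gamma$-competitive algorithm (Theorem 4.2). For varying costs, we give an algorithm whose expected weight is at least
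$$\Big(\gamma-14\sqrt{\delta\ln(e/\delta)}\Big)\mathrm{OPT},\qquad\text{where }\delta=\min\{r,\ \Delta/\mathrm{OPT}\}$$
(Theorem 5.2). This algorithm does not need to know $r$, $\Delta$ or OPT. Its guarantee tends to $\gamma$ when the sets are cheap, and also when they are light and have arbitrary costs.

We complement these results with a lower bound of $2-O(k^{-1/4})$ for unit costs (Theorem 2.1), which adapts a streaming construction of Feldman, Norouzi-Fard, Svensson and Zenklusen [11]. Thus the distance between the best upper bound and $2$ falls from $1.146$ to $0.258$. We do not determine the optimal ratio.

For unrestricted instances we give a $4.91$-competitive algorithm (Theorem 6.3). It applies to every normalized monotone submodular objective, an extension that was asked for in [17].

| Setting | Previous ratio | This paper |
|---|---|---|
| Unit costs, every $k$ | $3.146\ldots$ [6] | $2.258\ldots$ |
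| Varying costs, $r\to0$ | $4$ [17] | $2.258\ldots$ |
| Arbitrary costs, $\Delta/\mathrm{OPT}\to0$ | $8$ [17] | $2.258\ldots$ |
| No restriction | $8$ [17] | $4.91$ |

The main algorithm builds, for every threshold $\theta>0$, a separate fractional solution $x_\theta$ that ignores the budget. It holds the sum $a\int_t^\infty x_\theta\,d\theta/\theta$, where $a$ is a constant and the cutoff $t$ rises to keep the sum affordable. High thresholds have cheap solutions, so the sum has finite cost. Raising $t$ only removes mass, so the sum can be maintained with preemption.

No individual $x_\theta$ is held in full, and different thresholds may choose entirely different sets. The key step is an application of Jensen's inequality to each element, which shows that the sum nevertheless inherits an average of their guarantees. Dropped mass does not appear in the analysis at all.

### 1.2 Related Work

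Ausiello et al. [1] refined the ratio $4$ for fixed $k$ and proved a deterministic lower bound tending to $2$. Ratio $4$ also holds for monotone submodular objectives under a cardinality constraint [3, 5]. The bound of Chan et al. [6], which is the root $\alpha>1$ of $\alpha=e^{\alpha-2}$, holds in this generality too. They achieve it with randomization, approach it deterministically as $k$ grows, and show that it is optimal among deterministic algorithms that accept a set only if their value strictly increases. Our ratio $1/\gamma$ is proved for coverage only.

Chan, Jiang, Tang and Wu [7] treat submodular objectives under vector packing constraints. For one budget their deterministic ratio is $O(1/(1-r)^2)$. For disjoint sets, OBMC becomes the knapsack problem with removal, which has a randomized $2$-competitive algorithm [8, 14]. Those algorithms, like the randomized algorithm of [17] and our algorithm in Section 6, keep only the best single item with some probability.

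Running thresholds in parallel comes from the streaming algorithm of Badanidiyuru et al. [2]. Kazemi et al. [15] reduced its memory by discarding low thresholds and using the fact that high thresholds store few items. We use both ideas. In the streaming model, ratio $2+\varepsilon$ is achievable under a cardinality constraint [2] and under a knapsack constraint [13], and $2$ cannot be beaten [11]. These algorithms store more than a feasible solution, so they are not online algorithms in our sense. Hajiaghayi, Mittal and Monemizadeh [13] also show that under partition matroids, $3.146\ldots$ is the optimal one-pass ratio with near-linear memory, already for coverage.

Exponential prices are standard in online primal-dual algorithms [4]. The concavity of coverage under Poisson rounding was exploited by Dughmi, Roughgarden and Yan [9]. Poisson-type extensions and rounding through random slots also appear in [6] and, for algorithms that may recall discarded items, in [12].

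### 1.3 The Model

Each element $u$ of a finite ground set $U$ has a weight $w(u)>0$. Nonempty sets $S_1,\ldots,S_m\subseteq U$ arrive in this order. The arrival of $S_i$ reveals its elements, their weights, and its cost $c(S_i)\in(0,1]$. The budget is $1$, and *unit costs* means that every cost is $1/k$ for an integer $k$. Sets are distinguished by their positions in the sequence.

For a collection $\mathcal C$, we write $c(\mathcal C)$ for its total cost and $w(\mathcal C)$ for the weight of its union. After step $i$ the algorithm holds a collection $\mathrm{ALG}_i\subseteq \mathrm{ALG}_{i-1}\cup\{S_i\}$, where $\mathrm{ALG}_0=\emptyset$. The constraint $c(\mathrm{ALG}_i)\le1$ must hold for every outcome of the random choices. As in [6], the algorithm may remember the past. We do not restrict its running time.

Let $\mathrm{ALG}=\mathrm{ALG}_m$, let OPT be the largest weight of a collection of cost at most $1$, and put $r=\max_i c(S_i)$ and $\Delta=\max_i w(S_i)$. An algorithm is $\alpha$-competitive if $\mathbb E[w(\mathrm{ALG})]\ge\mathrm{OPT}/\alpha$ for every sequence fixed in advance.

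## 2 Randomized Lower Bound

The construction in this section follows the coverage functions of [11]. That paper considers algorithms with value oracles, whereas ours see the elements of each set, so we give a complete proof.

**Theorem 2.1.** *For unit costs $1/k$, every randomized online algorithm has competitive ratio at least $2-O(k^{-1/4})$.*

*Proof.* Let $d=\lceil\sqrt k\rceil$, $K=k+d$ and $N=k^3$, and put $R_j=\sqrt{1-j/K}$ for $0\le j\le k$. The elements are the binary arrays $u=(u_{j,n})_{j\in[k],n\in[N]}$. The weight of an array is its probability when the entries are independent and $\Pr[u_{j,n}=0]=R_j/R_{j-1}$. In particular $w(U)=1$.

Choose $h_1,\ldots,h_k\in[N]$ independently and uniformly. The input has $k$ rounds, and round $j$ presents the sets
$$S_{j,n}=\{u:\ u_{j,n}=1,\ \text{and } u_{i,h_i}=0\text{ for all }i<j\},\qquad n\in[N].$$
Call $O_j=S_{j,h_j}$ *special*. The special sets are disjoint and $w(O_j)=R_{j-1}-R_j$. Hence $\mathrm{OPT}\ge1-R_k$.

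The first $j$ rounds do not depend on $h_j$, so the algorithm holds $O_j$ at the end of round $j$ with probability at most $k/N$. Its final collection therefore contains a special set with probability at most $k^2/N=1/k$.

Now consider a collection with no special set, and with $n_i$ sets from round $i$, where $\sum_i n_i\le k$. Sets of rounds after $j$ miss $O_j$. For $i\le j$ and $n\ne h_i$, an element of $O_j$ lies in $S_{i,n}$ exactly when $u_{i,n}=1$, and these entries are independent of membership in $O_j$. So the collection covers a fraction $1-e^{-z_j}$ of the weight of $O_j$, where
$$z_j=\sum_{i\le j}n_i\lambda_i,\qquad \lambda_i=\ln\frac{R_{i-1}}{R_i}\le\frac1{2(K-i)} .$$

Let $\psi(s)=1-s+s\ln s$, which is nonnegative on $(0,1]$ and has integral $1/4$. The tangent at $z=-\ln s$ gives $1-e^{-z}\le\psi(s)+sz$. The weight covered inside the special sets is therefore at most
$$\sum_{j=1}^k\int_{R_j}^{R_{j-1}}\big(\psi(s)+sz_j\big)\,ds\ \le\ \frac14+\sum_{i=1}^k n_i\lambda_i\frac{R_{i-1}^2}{2}\ \le\ \frac14+\frac{k(1+1/d)}{4K}\ \le\ \frac12 .$$
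The weight outside the special sets is $R_k=O(k^{-1/4})$. Thus the expected weight of the algorithm is at most $\frac12+R_k+\frac1k$, and this also holds for some fixed choice of $h_1,\ldots,h_k$. □

## 3 A Fractional Algorithm

This section constructs the fractional solution that is rounded in Sections 4 and 5. The construction is deterministic, and the costs are arbitrary.

**Definitions and notations.** A *fractional solution* $x$ assigns a mass $x(S)\ge0$, possibly larger than $1$, to each set that has arrived. We define
$$x[u]\triangleq\sum_{S\ni u}x(S),\qquad c(x)\triangleq\sum_S c(S)x(S),\qquad F(x)\triangleq\sum_{u}w(u)\big(1-e^{-x[u]}\big).$$
Thus $F(x)$ is the expected weight covered when each set $S$ is picked independently with probability $1-e^{-x(S)}$. The *residual weight* of a set $S$ is
$$w_x(S)\triangleq\sum_{u\in S}w(u)e^{-x[u]} .$$

We use the constants
$$a=\frac{3-\sqrt3}{2},\qquad \ell=\frac{2}{\sqrt3},\qquad \beta=\frac{2a}{3}\,e^{\sqrt3-1}=0.8788\ldots$$
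They satisfy
$$a\ell=\sqrt3-1,\qquad a+\frac1\ell=\frac32,\qquad a\beta=(2-\sqrt3)\,e^{\sqrt3-1}=1-\gamma. \tag{1}$$

### 3.1 The Algorithm

For every $\theta>0$ we maintain a fractional solution $x_\theta$, initially zero. An arriving set receives the least mass that brings its residual weight down to at most $\theta$ times its cost.

> **Algorithm 1: Average;** on the arrival of $S$.
>
> 1. For every $\theta>0$, set
> $$x_\theta(S)\leftarrow\max\Big\{0,\ \ln\frac{w_{x_\theta}(S)}{\theta\,c(S)}\Big\},$$
> where the residual weight is computed from the earlier sets.
> 2. For every $t>0$, set
> $$X_t(S)\leftarrow a\int_t^\infty x_\theta(S)\,\frac{d\theta}{\theta}.$$

These values never change afterwards. By induction on the arrivals, $x_\theta(S)$ is continuous in $\theta$. It vanishes for $\theta\ge w(S)/c(S)$. Hence $X_t(S)$ is finite, continuous and nonincreasing in $t$, and
$$X_t(S)>0\quad\Longrightarrow\quad c(S)<w(S)/t. \tag{2}$$

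### 3.2 Competitive Analysis

We begin with two invariants of a single threshold.

**Lemma 3.1.** *At every time and for every $\theta>0$:*

1. *$\theta\,c(x_\theta)\le F(x_\theta)$;*
2. *$w_{x_\theta}(S)\le\theta\,c(S)$ for every set $S$ that has arrived.*

*Proof.* Suppose that $S$ receives mass $\xi>0$. Its residual weight just before this step is $\theta c(S)e^{\xi}$. So $F(x_\theta)$ grows by
$$\theta c(S)e^{\xi}(1-e^{-\xi})=\theta c(S)(e^\xi-1)\ge\theta c(S)\xi,$$
which proves the first claim. The second claim holds just after $S$ is processed, and residual weights never increase. □

The next lemma concerns a single element. The function $y$ describes the mass that the element receives at each threshold, on a logarithmic scale. We assume no relation between the masses at different thresholds.

**Lemma 3.2.** *Let $y:[0,\infty)\to[0,\infty)$ be integrable, and let $Y=a\int_0^\infty y(v)\,dv$. Then*
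$$1-e^{-Y}\ \ge\ a\int_0^\infty e^{-v}\big(1-e^{-y(v)}\big)\,dv \tag{3}$$
*and*
$$e^{-Y}\ \le\ a\beta\int_0^\infty e^{-v-y(v)}\,dv+\frac{\beta}{\ell}\int_0^\ell e^{-v-y(v)}\,dv. \tag{4}$$

*Proof.* The function $z\mapsto1-e^{-z}$ is increasing, concave, and zero at the origin. Since $a\le1$ and $e^{-v}$ is a probability density,
$$1-e^{-Y}\ \ge\ a\Big(1-e^{-\int y}\Big)\ \ge\ a\Big(1-e^{-\int e^{-v}y(v)\,dv}\Big)\ \ge\ a\int_0^\infty e^{-v}\big(1-e^{-y(v)}\big)\,dv .$$
This is (3).

By (1), the right side of (4) equals $\int_0^\infty g(v)e^{-y(v)}\,dv$, where
$$g(v)=\begin{cases}a\,e^{\sqrt3-1-v}& v\le\ell,\\ (2-\sqrt3)\,e^{\sqrt3-1-v}& v>\ell.\end{cases}$$
We compare $g$ with
$$\pi(v)=\begin{cases}a& v\le\ell,\\ (2-\sqrt3)\,e^{\ell-v}& v>\ell.\end{cases}$$
This is a probability density, because $a\ell+2-\sqrt3=1$. Moreover $\pi\le a$ everywhere, because $2-\sqrt3<a$. We have $\ln(g(v)/\pi(v))=\sqrt3-1-\min\{v,\ell\}$, and
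$$\int_0^\infty\pi(v)\min\{v,\ell\}\,dv=\frac{a\ell^2}{2}+(2-\sqrt3)\ell=\frac{(\sqrt3-1)+(4-2\sqrt3)}{\sqrt3}=\sqrt3-1 .$$
Hence $\int\pi\ln(g/\pi)=0$. Jensen's inequality now gives
$$\int g\,e^{-y}=\int\pi\,\exp\Big(\ln\frac g\pi-y\Big)\ \ge\ \exp\Big(-\int\pi y\Big)\ \ge\ \exp\Big(-a\int y\Big)=e^{-Y}. \qquad\square$$

Summing over the elements yields a guarantee for every cutoff.

**Theorem 3.3.** *For every input sequence and every $t>0$:*

1. *$F(X_t)\ge t\,c(X_t)$;*
2. *$F(X_t)\ge\gamma\,\mathrm{OPT}-\beta t\,\big(1-c(X_t)\big)$.*

*In particular, if $c(X_t)=1$ then $F(X_t)\ge\gamma\,\mathrm{OPT}$.*

*Proof.* For $v\ge0$ let $y_u(v)=x_{te^v}[u]$, so that $X_t[u]=a\int_0^\infty y_u(v)\,dv$. Define
$$C_u=a\int_0^\infty e^{-v}\big(1-e^{-y_u(v)}\big)\,dv,\qquad P_u=\frac1\ell\int_0^\ell e^{-v-y_u(v)}\,dv .$$
By the first part of Lemma 3.1,
$$t\,c(X_t)=a\int_0^\infty t\,c(x_{te^v})\,dv\ \le\ a\int_0^\infty e^{-v}F(x_{te^v})\,dv=\sum_u w(u)C_u. \tag{5}$$
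Inequality (3) says that $C_u\le1-e^{-X_t[u]}$, which proves the first claim.

Let $O\subseteq U$ be the union of an optimal collection. Sum the second part of Lemma 3.1 over the sets of this collection, with $\theta=te^v$. This gives $\sum_{u\in O}w(u)e^{-y_u(v)}\le te^v$. Multiplying by $e^{-v}$ and averaging over $v\in[0,\ell]$, we obtain
$$\sum_{u\in O}w(u)P_u\le t. \tag{6}$$
From (5) and (6),
$$F(X_t)-\beta t\,c(X_t)+\beta t\ \ge\ \sum_u w(u)\Big(1-e^{-X_t[u]}-\beta C_u+\beta P_u\cdot\mathbf 1[u\in O]\Big).$$

For $u\notin O$, the expression in parentheses is nonnegative, by (3) and $\beta<1$. For $u\in O$ it equals
$$(1-a\beta)+\Big(a\beta\int_0^\infty e^{-v-y_u(v)}\,dv+\beta P_u-e^{-X_t[u]}\Big),$$
which is at least $1-a\beta=\gamma$ by (4). Since $w(O)=\mathrm{OPT}$, the second claim follows. □

## 4 2.26-competitive Algorithm for Unit Costs

When all costs are $1/k$, the fractional solution can be rounded online with no loss.

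Let $L_i(t)=\frac1k\sum_{j\le i}X_t(S_j)$ be the cost of $X_t$ after step $i$. This function is continuous and nonincreasing, and it vanishes for large $t$. It tends to infinity as $t\to0$, because $x_\theta(S_1)=\max\{0,\ln(k\,w(S_1)/\theta)\}$. We may therefore define
$$t_i=\max\{t:L_i(t)=1\},\qquad q_i(j)=X_{t_i}(S_j)/k\quad(j\le i).$$
Each $q_i$ is a probability distribution on $\{1,\ldots,i\}$. Since $L_i\ge L_{i-1}$, we have $t_i\ge t_{i-1}$, and hence $q_i(j)\le q_{i-1}(j)$ for $j<i$.

The algorithm has $k$ slots, each containing one set. Its collection consists of the sets that occupy at least one slot.

> **Algorithm 2: Slots;** on the arrival of $S_i$.
>
> 1. Run **Average** on $S_i$, and compute $t_i$ and $q_i$.
> 2. If $i=1$, put $S_1$ in every slot.
> 3. If $i>1$, update the slots independently. A slot containing $S_j$ keeps it with probability $q_i(j)/q_{i-1}(j)$, and otherwise replaces it by $S_i$.

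The algorithm holds at most $k$ sets, and a set enters a slot only when it arrives. It is thus a valid online algorithm.

**Lemma 4.1.** *After step $i$ the slots are independent, and each contains $S_j$ with probability $q_i(j)$.*

*Proof.* The distributions $q_i$ depend only on the input, and the slots use independent coins. This gives independence. The claim about the distribution is clear for $i=1$. By induction, a slot contains $S_j$, for $j<i$, with probability $q_{i-1}(j)\cdot q_i(j)/q_{i-1}(j)=q_i(j)$. (If $q_{i-1}(j)=0$, both this probability and $q_i(j)$ are zero.) The remaining probability is $q_i(i)$, and it goes to $S_i$. □

**Theorem 4.2.** *For unit costs and every $k\ge1$, Algorithm **Slots** is $1/\gamma$-competitive, where $1/\gamma<2.26$.*

*Proof.* Let $t=t_m$. By Lemma 4.1, an element $u$ is uncovered at the end with probability $(1-X_t[u]/k)^k\le e^{-X_t[u]}$. Hence $\mathbb E[w(\mathrm{ALG})]\ge F(X_t)$. Since $c(X_t)=1$, Theorem 3.3 gives $F(X_t)\ge\gamma\,\mathrm{OPT}$. □

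## 5 (2.26 + o(1))-competitive Algorithm for Cheap or Light Sets

For varying costs we give each set a random priority when it arrives, and always drop the lowest priority first.

> **Algorithm 3: Priority;** on the arrival of $S$.
>
> 1. Run **Average** on $S$.
> 2. Draw an independent exponential variable $E_S$ of mean $1$. Let $p(S)=\sup\{t>0:X_t(S)>E_S\}$, where $\sup\emptyset=0$.
> 3. Add $S$ to the collection. While its cost exceeds $1$, remove a set of lowest priority.

If Step 3 removes $S$ itself, then $S$ is rejected.

For $t>0$, let $\mathcal R_t$ consist of all input sets with $p(S)>t$. By continuity and monotonicity, $p(S)>t$ holds exactly when $X_t(S)>E_S$. So the sets belong to $\mathcal R_t$ independently, with probabilities $1-e^{-X_t(S)}$, and
$$\mathbb E[w(\mathcal R_t)]=F(X_t),\qquad \mathbb E[c(\mathcal R_t)]\le c(X_t). \tag{7}$$

The next lemma shows that only one overflow event matters, however long the input is.

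**Lemma 5.1.** *Fix $t>0$, and let $\rho=\min\{r,\Delta/t\}$ and $s=1-c(X_t)$. If $s\ge2\rho$, then*
$$\mathbb E[w(\mathrm{ALG})]\ge\big(1-e^{-s^2/(10\rho)}\big)F(X_t).$$

*Proof.* A set is removed only when it has the lowest priority in a collection of cost more than $1$. If that set is in $\mathcal R_t$, then so is the entire collection. Hence $c(\mathcal R_t)\le1$ implies $\mathcal R_t\subseteq\mathrm{ALG}$.

By (2), every set that can belong to $\mathcal R_t$ costs at most $\rho$. So $c(\mathcal R_t)$ is a sum of independent variables in $[0,\rho]$, with mean at most $1-s$ and variance at most $\rho$. Since $\rho\le s/2\le1/2$, Bernstein's inequality gives
$$\eta\triangleq\Pr[c(\mathcal R_t)>1-\rho]\ \le\ \exp\Big(-\frac{(s/2)^2}{2\rho+\rho s/3}\Big)\ \le\ e^{-s^2/(10\rho)} .$$

Fix an element $u$, and let $T_1,T_2,\ldots$ be the sets containing it. Condition on the event that $T_j$ is the first of them in $\mathcal R_t$. The choices for all sets other than $T_1,\ldots,T_j$ are unaffected by this conditioning. With probability at least $1-\eta$ they contribute at most $1-\rho$ to $c(\mathcal R_t)$. In that case $c(\mathcal R_t)\le1$, and ALG covers $u$.

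Summing over $j$, we see that $u$ is covered with probability at least $(1-\eta)(1-e^{-X_t[u]})$. □

It remains to choose $t$. This choice is made only in the analysis.

**Theorem 5.2.** *For every instance of OBMC, Algorithm **Priority** satisfies*
$$\mathbb E[w(\mathrm{ALG})]\ \ge\ \Big(\gamma-14\sqrt{\delta\ln(e/\delta)}\Big)\mathrm{OPT},\qquad\text{where }\delta=\min\{r,\Delta/\mathrm{OPT}\}.$$

*Proof.* Let $\varepsilon=13\sqrt{\delta\ln(e/\delta)}$. We may assume that $\varepsilon<\gamma$, as otherwise the bound is trivial.

The function $t\mapsto t(1-c(X_t))$ is continuous, is at most $t$, and equals $t$ for large $t$. So there is a $t>0$ with
$$t\,(1-c(X_t))=\varepsilon\,\mathrm{OPT}.$$
For this $t$ we have $c(X_t)<1$, and Theorem 3.3 gives $F(X_t)\ge(\gamma-\varepsilon)\mathrm{OPT}$.

We next bound $t$. Any collection $\mathcal C$ can be split into at most $2c(\mathcal C)+1$ parts of cost at most $1$: start from singletons, and merge two parts whenever both cost at most $1/2$. Thus $w(\mathcal C)\le(2c(\mathcal C)+1)\mathrm{OPT}$, and (7) yields $F(X_t)\le3\,\mathrm{OPT}$. By the first part of Theorem 3.3,
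$$t=t\,c(X_t)+\varepsilon\,\mathrm{OPT}\le4\,\mathrm{OPT}.$$

With $s=\varepsilon\,\mathrm{OPT}/t$ and $\rho$ as in Lemma 5.1, it follows that
$$\frac{s^2}{\rho}=\max\Big\{\frac{s^2}{r},\frac{s^2t}{\Delta}\Big\}\ \ge\ \max\Big\{\frac{\varepsilon^2}{16r},\frac{\varepsilon^2\,\mathrm{OPT}}{4\Delta}\Big\}\ \ge\ \frac{\varepsilon^2}{16\delta}\ \ge\ 10\ln\frac e\delta .$$
In particular $2\rho\le s^2\le s$, so the lemma applies and gives
$$\mathbb E[w(\mathrm{ALG})]\ge(1-\delta)(\gamma-\varepsilon)\mathrm{OPT}\ge(\gamma-\varepsilon-\delta)\mathrm{OPT}.$$
Finally, $\delta\le\sqrt{\delta\ln(e/\delta)}$ because $\delta\le1$. □

## 6 4.91-competitive Algorithm for Arbitrary Costs

When a set can be both expensive and heavy, the cost of a random collection is no longer concentrated. We therefore use integral solutions for a randomly shifted grid of thresholds, and require a higher marginal value per unit of cost from expensive sets.

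In this section the arriving objects are *items* with costs in $(0,1]$. The objective is any monotone submodular function $f$ that is normalized, meaning $f(\emptyset)=0$. The algorithm can evaluate $f$ on sets of items that have arrived. We write $f(e\mid A)=f(A\cup\{e\})-f(A)$ and $\Delta=\max_e f(\{e\})$.

**Definitions and notations.** Let $\mu=3/4$. The *inflated cost* of an item $e$ with $c(e)<\mu$ is
$$\varphi(e)\triangleq\frac{c(e)}{1-c(e)/\mu},$$
and $\varphi(A)=\sum_{e\in A}\varphi(e)$.

Draw $\sigma$ uniformly from $[0,1)$. The *levels* are the numbers $4^{j+\sigma}$ for $j\in\mathbb Z$. Each level $\theta$ has a set of items $A_\theta$, which is initially empty, and every level is initially *open*. The *credit* of level $\theta$ is
$$v_\theta\triangleq\theta\min\{\varphi(A_\theta),\mu\}.$$
A level $\theta$ is *live* if $v_{\theta'}<\mu\theta$ for every level $\theta'>\theta$.

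> **Algorithm 4: Levels;** on the arrival of $e$.
>
> 1. If $c(e)<\mu$, then for every open level $\theta$ with $f(e\mid A_\theta)\ge\theta\varphi(e)$:
>    - Add $e$ to $A_\theta$.
>    - If now $\varphi(A_\theta)\ge\mu$, close the level. Then repeatedly remove a cheapest item from $A_\theta$, as long as the removal leaves $\varphi(A_\theta)\ge\mu$.
> 2. Hold the union of the sets $A_\theta$ over the live levels.

**Lemma 6.1.** *Algorithm **Levels** is a valid online algorithm. Moreover, $f(A_\theta)\ge v_\theta$ for every level at every time.*

*Proof.* Credits never decrease, so a live level has been live since the start. Hence the algorithm never recovers a discarded item.

By submodularity, the marginal value of $e\in A_\theta$ with respect to the earlier items still in $A_\theta$ is at least $\theta\varphi(e)$. Summing gives $f(A_\theta)\ge\theta\varphi(A_\theta)\ge v_\theta$.

We claim that $c(A_\theta)\le v_\theta/\theta$. For an open level this follows from $c\le\varphi$. For a closed level, let $e_0$ be the cheapest item at which the removals stopped. Then $\varphi(A_\theta\setminus\{e_0\})<\mu$, and every $e\in A_\theta$ satisfies $c(e)\le\varphi(e)(1-c(e_0)/\mu)$. Therefore
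$$c(A_\theta)\le c(e_0)+\mu\big(1-c(e_0)/\mu\big)=\mu=v_\theta/\theta .$$

If $\theta$ is live, the levels $\theta,4\theta,16\theta,\ldots$ thus have total cost at most $\mu+\sum_{i\ge1}\mu4^{-i}=1$. This holds for every live level, so the union held by the algorithm is within the budget. □

**Lemma 6.2.** *Let $W=\mathrm{OPT}-\Delta/\mu$. At the end of the input, $f(\mathrm{ALG})\ge\min\{\mu\theta,\,W-\theta\}$ for every level $\theta$.*

*Proof.* Suppose first that $v_{\theta'}\ge\mu\theta$ for some level $\theta'\ge\theta$. All sufficiently high levels are empty, so there is a highest such $\theta'$. It is live, and Lemma 6.1 gives $f(\mathrm{ALG})\ge\mu\theta$.

Otherwise $\theta$ is live and open, so $A_\theta$ has only grown. We claim that every item $e$ satisfies
$$f(e\mid A_\theta)\le c(e)\,(\theta+\Delta/\mu). \tag{8}$$
This is immediate if $e\in A_\theta$, and it follows from $f(e\mid A_\theta)\le\Delta$ if $c(e)\ge\mu$. In the remaining case $e$ failed the test in Step 1, so its marginal value is at most both $\theta\varphi(e)$ and $\Delta$. Averaging these two bounds with weights $1-c(e)/\mu$ and $c(e)/\mu$ gives (8).

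Summing (8) over an optimal solution, and using monotonicity and submodularity, we get $\mathrm{OPT}\le f(A_\theta)+\theta+\Delta/\mu$. Hence $f(\mathrm{ALG})\ge f(A_\theta)\ge W-\theta$. □

**Theorem 6.3.** *For arbitrary costs and any normalized monotone submodular objective, there is a randomized online algorithm with competitive ratio at most*
$$\frac{\ln4}{\ln(28/19)}+\frac43<4.91 .$$

*Proof.* Let $\kappa=\ln4/\ln(28/19)=3.575\ldots$. We first show that **Levels** has expected value at least $W/\kappa$. We may assume that $W>0$.

Exactly one level lies in $[\frac{4W}{19},\frac{16W}{19})$, and it has density $1/(\theta\ln4)$ on this interval. By Lemma 6.2,
$$\mathbb E[f(\mathrm{ALG})]\ \ge\ \frac1{\ln4}\left(\int_{4W/19}^{4W/7}\frac34\,d\theta+\int_{4W/7}^{16W/19}\Big(\frac W\theta-1\Big)d\theta\right)=\frac{W\ln(28/19)}{\ln4}=\frac W\kappa .$$

Now run **Levels** with probability $\kappa/(\kappa+\frac43)$, and otherwise keep only the most valuable single item seen so far. The expected value is at least
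$$\frac{W+\frac43\Delta}{\kappa+\frac43}=\frac{\mathrm{OPT}}{\kappa+\frac43}. \qquad\square$$

## 7 Conclusion

The optimal randomized ratio lies between $2$ and $2.2582$ for Online Maximum Coverage, in the worst case over $k$, and for OBMC in the limit of small costs. In these settings, holding a single feasible solution without knowing the optimum costs at most $13\%$ over the best streaming ratio.

Three questions remain. The first is the exact ratio; we do not claim that $1/\gamma$ is optimal. The second is whether $1/\gamma$ can be reached deterministically, or for all monotone submodular objectives. Our rounding needs an oblivious adversary, and Theorem 3.3 uses the decomposition of coverage into elements. The third concerns sets that are both expensive and heavy, for which our bounds leave the randomized ratio between $2$ and $4.91$.
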